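# A Law of Parsimony for Deep Nonlinear Networks: Invariant Subspaces and Compression throughout Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight updates of deep networks are observed to concentrate in a few directions. This observation underlies the compression method of Kwon, Zhang, Song, Balzano and Qu, but its theory has been largely confined to linear and two-layer networks. We prove it for nonlinear networks of any depth, with every layer trained from an orthogonal initialization of order one, all the way to zero loss. Our setting is a polynomially wide network with a smooth odd activation such as tanh, with $L$ layers, $K$ outputs and $m$ high-dimensional samples. For whitened inputs, every weight update stays within $m^{-1/2+o(1)}$, in operator norm, of subspaces of dimension at most $2KL$ that are fixed at initialization. Without whitening, the dimension is $O(KL\log m)$. The exponent $1/2$ is optimal. We also identify the motion inside these subspaces: it is the gradient flow of a narrow, spectrally initialized deep *linear* network with trainable free features in each layer. This explicit model reproduces the training and held-out predictions of the nonlinear network at all times.

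## 1 Introduction

Training a wide network changes every entry of every weight matrix, yet the total change often has only a few large singular values. Kwon et al. [1] document this for several architectures and use it to motivate narrow networks initialized from the spectrum of the data. For deep linear networks (DLNs) the phenomenon is understood. With orthogonal initialization and whitened inputs, all updates lie in fixed subspaces of dimension $2K$, a result known as the law of parsimony [2, 3].

That proof starts from the fact that the gradient of a linear network has rank at most $K$. A nonlinearity destroys this fact, since each sample is backpropagated through its own activation derivatives. The closest nonlinear result, by Xu et al. [4], treats two layers with a frozen second layer and small initialization. Its bound depends on how the gradient evolves, and is made explicit under assumptions on the trajectory. Deep networks and joint training are left open there.

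In this work, we prove a law of parsimony for deep nonlinear networks with no assumption on the trajectory. The main message is the following:

> *On high-dimensional data, a wide nonlinear network trains like a narrow deep linear network with free features, and the subspaces in which it moves are known before training starts.*

Our contributions are as follows.

- **Invariant Subspaces at Any Depth.** Each weight update is a matrix supported on explicit low-dimensional subspaces, plus a remainder of operator norm $m^{-1/2+o(1)}$, for all time (Theorem 1).
- **A Sharp Spectral Gap.** The updates have singular values of order one, while the remainder cannot be made smaller than order $m^{-1/2}$ (Proposition 1).
- **Compression of the Whole Run.** A deterministic linear model of width $2KL$, or $O(KL\log m)$ without whitening, reproduces the weight updates and the predictions (Theorem 2).

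**Notation and Organization.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_4,\|\cdot\|_\infty$ for entrywise norms. Section 2 describes the setting and the compressed model. Section 3 states the results, and Section 4 discusses related work. All proofs are in the appendix.

## 2 Network Compression Method

### 2.1 Problem Setup

Fix a depth $L\ge2$, an output dimension $K$, an activation $\phi$, and constants $\beta>1$ and $B\ge 8$. Constants $c,C,C_0$ depend only on these.

Let $X\in\mathbb R^{n\times m}$ hold the training inputs, padded with zeros to the width $n$, and let $Y\in\mathbb R^{K\times m}$ hold the labels. Let $X_{\rm all}=[X,X']$, where $X'$ holds at most $m$ held-out inputs. Matrices indexed by training samples are padded with zeros on held-out samples when needed.

With $\bar X$ denoting $X_{\rm all}$ with its columns rescaled to unit length, the network is
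$$
H_0=\bar X,\qquad H_l=\Phi(W_lH_{l-1})\quad(1\le l<L),\qquad F=W_LH_{L-1},
$$
where $\Phi(z)=n^{-1/2}\phi(\sqrt n\,z)$ acts entrywise. The arguments of $\phi$ are therefore of order one. Let $R$ be the training columns of $F$ minus $Y$. All weights follow the gradient flow of $\frac12\|R\|_F^2$.

We take $\|Y\|_F=O(1)$. Equivalently, labels are of order one, the loss is a mean, and the output is $\sqrt m\,F$. Frobenius errors in $F$ are thus root-mean-square errors.

**Assumption 1 (network).** The activation $\phi$ is smooth, odd and not linear, and each of its derivatives is bounded. The initial weights are independent. For $l<L$, $W_l(0)$ is a Haar orthogonal matrix, and $W_L(0)/\beta$ is uniform among matrices with orthonormal rows. The width satisfies $m^8\le n\le m^B$.

Any common constant scale of the initial weights can be absorbed into $\phi$ and $Y$.

Let $y_1,\dots,y_K\in\mathbb R^m$ be the rows of $Y$, and define the Krylov spaces
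$$
\mathcal K_j=\operatorname{span}\{(X^\top X)^iy_a:\ 0\le i\le j,\ 1\le a\le K\},\qquad \mathcal K_{-1}=\{0\}.
$$
For an integer $p\geq1$, let the columns of $Q$ and $E$ be orthonormal bases of $\mathcal K_p$ and $X\mathcal K_{p-1}$, respectively. We call the inputs *whitened* if $XX^\top$ is a multiple of an orthogonal projection.

**Assumption 2 (data).** With $\nu=(\log m)^B/\sqrt m$:

1. $\|X_{\rm all}\|\le B$ and $\|Y\|_F\le B$.
2. Every entry of $X_{\rm all}^\top X_{\rm all}-I$ is at most $\nu$ in absolute value.
3. Every row of $Q$ and every column of $E^\top X_{\rm all}$ has norm at most $\nu$.

The last condition is incoherence in the sense of matrix completion: no single sample dominates.

**Examples.** Assumption 2 holds for $m=O(d)$ Gaussian inputs in dimension $d$ with bounded covariance, when the labels are a bounded, possibly noisy function of finitely many projections (Lemma 8). It allows $m>d$, in which case linear networks generally cannot fit the labels.

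### 2.2 The Compressed Model

Let $\zeta$ be standard normal. Starting from $q_0=1$, put $z_l=\sqrt{q_{l-1}}\,\zeta$ and
$$
q_l=\mathbb E\phi(z_l)^2,\qquad b_l=\mathbb E\phi'(z_l),\qquad a_l=\mathbb E\phi'(z_l)^2,
$$
$$
s_l^2=q_l-b_l^2q_{l-1},\qquad \tau_l=(a_l-b_l^2)\sum_{j=1}^lq_{j-1}\,a_j\cdots a_{l-1}. \tag{1}
$$
Empty products equal one. Both $s_l$ and $\tau_l$ are positive because $\phi$ is not linear.

The hidden space of the compressed model is
$$
\mathbb R^{\hat r}\cong\mathbb R^K\oplus X\mathcal K_{p-1}\oplus\underbrace{\mathcal K_p\oplus\cdots\oplus\mathcal K_p}_{L-1},\qquad \hat r\le KL(p+1),
$$
with coordinates given by $E$ and $Q$. Let $\iota_{\rm out},\iota_0,\iota_1,\dots,\iota_{L-1}$ be the inclusions of its blocks.

**Algorithm 1 (compressed DLN with free features).**

1. Set $\widetilde W_l(0)=I_{\hat r}$ and $\Xi_l(0)=s_l\iota_lQ^\top$ for $l<L$. Set $\widetilde W_L(0)=\beta\iota_{\rm out}^\top$.
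2. Use the forward pass
$$
\widetilde H_0=\iota_0E^\top X_{\rm all},\quad \widetilde Z_l=\widetilde W_l\widetilde H_{l-1},\quad \widetilde H_l=b_l\widetilde Z_l+\Xi_l,\quad \widetilde F=\widetilde W_L\widetilde H_{L-1}.
$$
3. With $\widetilde R$ the training residual, run gradient flow on $\frac12\|\widetilde R\|_F^2$. Use learning rate $1$ for each $\widetilde W_l$ and $\tau_l$ for $\Xi_l$.

For $p=1$, the matrix $E$ spans the right singular subspace of $YX^\top$, which is the spectral initialization suggested in [1] for nonlinear networks. The new ingredients are the free features $\Xi_l$ and their learning rates. They vanish on held-out inputs, and their rows remain in $\mathcal K_p$. The state of the model therefore consists of $O(L\hat r^2)$ numbers.

## 3 Theoretical Investigations

Throughout this section, Assumptions 1 and 2 hold, and one of the following is true:

- The inputs are whitened and $p=1$, so that $\hat r\le 2KL$.
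- $C_0\log m\le p\le(\log m)^B$, for a sufficiently large constant $C_0$.

Fix $\delta\in(0,1/4]$. The statements below hold simultaneously with probability at least $1-m^{-10}$, once $m$ exceeds a threshold depending only on $\delta,\phi,L,K,\beta,B$.

### 3.1 Low-Dimensional Learning Dynamics

Put $O_0=I$ and $O_l=W_l(0)\cdots W_1(0)$ for $l<L$. The nonlinear part of the initial features is $N_l=H_l(0)-b_lW_l(0)H_{l-1}(0)$. Define
$$
U=\big[\,\beta^{-1}O_{L-1}^\top W_L(0)^\top,\ E,\ s_1^{-1}O_1^\top N_1Q,\ \dots,\ s_{L-1}^{-1}O_{L-1}^\top N_{L-1}Q\,\big].
$$
Set $U_l=O_lU$ for $l<L$ and $U_L=I_K$. Let $\Pi_l$ be the orthogonal projection onto the range of $U_l$. These subspaces are determined by the data and one forward pass at initialization.

**Theorem 1.** *The training loss converges to zero. For every layer $l$ and all $t\ge0$, the update $\Delta W_l(t)=W_l(t)-W_l(0)$ satisfies*
$$
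\big\|\Delta W_l(t)-\Pi_l\,\Delta W_l(t)\,\Pi_{l-1}\big\|\le m^{-1/2+\delta}.
$$
*In particular, $\sigma_{\hat r+1}(\Delta W_l(t))\le m^{-1/2+\delta}$.*

The next result shows that the updates are much larger than this bound, and that the bound is sharp.

**Proposition 1.** *Suppose also that every $b_l\neq0$ and $\|YX^\top\|\ge1/B$. There are constants $t_0,c>0$ such that $\|\Delta W_l(t_0)\|\ge c$ for every $l$, and*
$$
\sigma_j(\Delta W_{L-1}(t_0))\ge c\,m^{-1/2}\qquad\text{for all }j\le\sqrt m .
$$
*Moreover, $\Delta W_{L-1}(t_0)$ has Frobenius distance at least $c$ from every matrix of rank at most $\sqrt m$.*

**Remarks.** The spectrum thus consists of a few spikes, as large as the initial weights up to a constant, above a long and low bulk. This is the shape reported in Figure 1 of [1]. The last assertion shows that the operator norm in Theorem 1 cannot be replaced by the Frobenius norm.

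### 3.2 The Accuracy of Compression

**Theorem 2.** *For all $t\ge0$, on the training and held-out inputs together,*
$$
\|F(t)-\widetilde F(t)\|_F\le m^{-1/2+\delta}.
$$
*For every layer $l$, we also have $\|U_l^\top U_l-I\|\le m^{-1/2+\delta}$ and*
$$
\big\|\Delta W_l(t)-U_l\big(\widetilde W_l(t)-\widetilde W_l(0)\big)U_{l-1}^\top\big\|\le m^{-1/2+\delta}.
$$

**Remarks.** Although the bulk is small in operator norm, it is correlated with the activation derivatives of each training sample. On a later forward pass, those same derivatives turn it into a shift of that sample's features. The matrices $\Xi_l$ are these shifts, and $\tau_l$ measures the correlation.

We use $\beta>1$ only to guarantee convergence. For $0<\beta\le1$, the same proof gives the error bounds on every fixed time interval.

## 4 Conclusion

We proved that the training of a deep nonlinear network is confined, in operator norm, to subspaces known at initialization, and we found the narrow model that governs it. The result has definite limits. It requires an odd activation, orthogonal initialization, a polynomial width that we have not optimized, and a sample size at most proportional to the input dimension. In this regime the weights move by order one, but each preactivation moves little, and held-out predictions are asymptotically linear in the input. ReLU networks and the learning of nonlinear features from larger samples remain open. We close with related work.

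**Low-Rank Dynamics.** The linear theory and the compression program are due to [1–3]. Compared with [4], we allow any depth, train all layers, start at order-one scale and assume nothing about the trajectory. In return, [4] allows smaller widths, activations that are not odd, and coherent data. For two layers, low-rank structure is known after one gradient step [5] and for leaky ReLU on nearly orthogonal data [6]. Spectral outliers of wide nonlinear networks at fixed batch size and number of steps are studied in [7].

**Linear Surrogates.** Splitting an activation into a linear part and noise is standard in the spectral theory of random networks [8]. Hu et al. [9] show that two-layer networks imitate a linear model early in training. Our proof freezes the activation derivatives, as in gated linear networks [10], and obtains convergence from imbalance, as in [11]. Free features are postulated in the unconstrained features model of neural collapse [12]. Here they are derived from the network, together with their learning rates.

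**Width Compression.** Wang et al. [13] compress a layer while preserving its dynamics, and [14] compresses a fixed deep network. Their widths are powers of a logarithm, with the neuron or input dimension in the exponent. Our width does not depend on the input dimension.

## Appendix: Theoretical Results

**Notation and Coordinates.** Replace $W_l$ by $O_l^\top W_lO_{l-1}$ and $H_l$ by $O_l^\top H_l$ for $l<L$, and $W_L$ by $W_LO_{L-1}$. This preserves gradient flow. In the new coordinates,
$$
W_l(0)=I\ \ (l<L),\qquad W_L(0)=\beta V^\top,\qquad U=[V,E,N_1Q/s_1,\dots,N_{L-1}Q/s_{L-1}],
$$
and layer $l$ has activation $\Phi_l(z)=O_l^\top\Phi(O_lz)$. The matrices $O_l$ and the frame $V$ are independent and Haar distributed.

We condition on $V$. We may assume that its columns have inner products at most $n^{-1/2}\log n$ in absolute value with the columns of $\bar X$ and $E$, since this fails with probability below $m^{-20}$.

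Write $x_i$ for the columns of $\bar X$, and put $\Omega=\bar X^\top\bar X-I$. This matrix has zero diagonal, entries $O(\nu)$ and norm $O(1)$. Let $H_l^0=H_l(0)$ and $\bar b_l=b_1\cdots b_l$. For a unit input $x$, let $h_l(x)$ be its initial features, and set
$$
N_l(x)=h_l(x)-b_lh_{l-1}(x),\qquad D_l(x)=O_l^\top\operatorname{diag}\big(\phi'(\sqrt n\,O_lh_{l-1}(x))\big)O_l .
$$

A *word* $A(x)$ is a product of at most $2L$ matrices $D_l(x)$ whose layer indices first weakly decrease and then weakly increase. Its *mean* is $\prod_l\mathbb E\,\phi'(z_l)^{j_l}$, where $j_l$ counts the occurrences of $D_l$. A *centered word* $\mathring A$ is a linear combination of words, with bounded coefficients, whose mean is zero. The matrix with columns $A(x_i)M_i$ is denoted $A\circ M$.

We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $\|\xi\|_{L^q}\le m^\gamma a$ for all fixed $q<\infty$, $\gamma>0$ and all large $m$. Such bounds survive products and maxima over polynomially many indices. Note that $\hat r\prec1$ and $m\nu^2\prec1$.

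**Roadmap of Proof.** Section A analyzes the compressed model. Section B shows that centered words produce matrices of small operator norm, and uses randomness only at initialization. Section C builds an approximate trajectory of the wide network from the compressed one and shows that gradient flow stays near it.

### A Deferred Proofs for the Compressed Model

For any $R\in\mathbb R^{K\times m}$, define
$$
\widetilde G_{L-1}[R]=\widetilde W_L^\top R,\qquad \widetilde G_{l-1}[R]=b_l\widetilde W_l^\top\widetilde G_l[R].
$$
With $\widetilde G_l=\widetilde G_l[\widetilde R]$, Algorithm 1 reads
$$
\dot{\widetilde W}_L=-\widetilde R\widetilde H_{L-1}^\top,\qquad \dot{\widetilde W}_l=-b_l\widetilde G_l\widetilde H_{l-1}^\top,\qquad \dot\Xi_l=-\tau_l\widetilde G_l. \tag{2}
$$

**Lemma 1.**

(a) *We have $\|\widetilde R(t)\|_F\le Ce^{-ct}$, and the length of the parameter path after time $t$ is at most $C\|\widetilde R(t)\|_F$.*

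(b) *The changes in $\widetilde Z_l,\widetilde H_l,\Xi_l$ since time zero have Frobenius norm at most $C$ and columns of norm at most $C\nu$. The columns of $\widetilde R$ and $\widetilde G_l$ have norm at most $C\nu\|\widetilde R\|_F$.*

(c) *Choose $t_*=C\log m$ so that $\|\widetilde R(t_*)\|_F\le1/m$. Then $\|\widetilde R(t)X^\top(I-EE^\top)\|_F\le1/m$ for $t\le t_*$.*

*Proof.* (a) By (2), the matrix
$$
\widetilde W_L^\top\widetilde W_L-\widetilde W_{L-1}\widetilde W_{L-1}^\top-\tau_{L-1}^{-1}\Xi_{L-1}\Xi_{L-1}^\top
$$
is constant. Its output block is $(\beta^2-1)I_K$, so $\sigma_K(\widetilde W_L)^2\ge\beta^2-1$ at all times. The rate $\mathcal D$ at which the loss decreases therefore satisfies
$$
\mathcal D\ge\tau_{L-1}\|\widetilde G_{L-1}\|_F^2\ge c\|\widetilde R\|_F^2 .
$$
This gives exponential decay. The speed of the parameters is at most $C\sqrt{\mathcal D}\le C\mathcal D/\|\widetilde R\|_F=-C\frac d{dt}\|\widetilde R\|_F$, which gives the length bound.

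(b) The rows of $Y$, $E^\top X$ and $\Xi_l(0)$ lie in $\mathcal K_p$. By (2), the same holds for the training part of every matrix in (b). Such a matrix satisfies $M=MQQ^\top$, so its columns have norm at most $\nu\|M\|$. Held-out columns are bounded linear images of columns of $E^\top X'$. The Frobenius bounds follow from (a).

(c) For whitened inputs $X\mathcal K_1=X\mathcal K_0$, so the left side vanishes.

In general, for $0\le j\le p$ let $\mathcal S_j=\mathbb R^K\oplus X\mathcal K_{j-1}\oplus\mathcal K_j^{L-1}$. Let $\mathcal P_j$ be the affine space of parameters whose displacement from initialization lies in $\mathcal S_j\otimes\mathcal S_j$ for each hidden weight, in $\mathbb R^K\otimes\mathcal S_j$ for the last weight, and in $\mathcal S_j\otimes\mathcal K_j$ for each $\Xi_l$.

At a point of $\mathcal P_j$ with $j<p$, induction on $l$ gives
$$
\widetilde H_l^\top\mathcal S_j\subset\mathcal K_j,\qquad \widetilde H_l\mathcal K_j\subset\mathcal S_{j+1}
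$$
on the training columns. Hence the residual has rows in $\mathcal K_j$, and the velocity (2) is tangent to $\mathcal P_{j+1}$.

The velocity and the residual are $C$-Lipschitz within bounded Frobenius distance of initialization. The distances $d_j(t)$ from the trajectory to $\mathcal P_j$ thus obey $d_0\le C$ and $d_{j+1}(t)\le C\int_0^td_j$. The left side of (c) vanishes on $\mathcal P_{p-1}$, so it is at most $C(Ct_*)^{p-1}/(p-1)!$. This is below $1/m$ when $C_0$ is large. ∎

### B Deferred Proofs for the Initialization

**Lemma 2.** *We have $\|h_l(x)\|^2=q_l+O_\prec(n^{-1/2})$ for unit $x$, and $\langle h_l(x_i),h_l(x_j)\rangle\prec\nu$ for $i\ne j$. Up to errors $O_\prec(\nu)$ in operator norm,*
$$
U^\top U=I,\qquad U^\top H_l^0=\widetilde H_l(0),\qquad H_l^{0\top}H_l^0=q_lI+\bar b_l^2\Omega, \tag{3}
$$
$$
H_l^0Q=U\widetilde H_l(0)Q+\bar b_l(I-EE^\top)XQ. \tag{4}
$$

*Proof.* We use induction on $l$, conditioning on the earlier layers. On a fixed subspace of bounded dimension, $\sqrt n\,O_l$ is a standard Gaussian matrix times $I+O_\prec(n^{-1/2})$. Inner products involving $\Phi_l$ therefore equal their Gaussian expectations up to $O_\prec(n^{-1/2})$.

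Gaussian integration by parts gives $\langle w,N_l(x)\rangle\prec n^{-1/2}$ for every bounded $w$ determined by the earlier layers. The function $\phi(z_l)-b_lz_l$ has second moment $s_l^2$, and its Hermite expansion starts at degree three. Hence
$$
\|N_l(x)\|^2=s_l^2+O_\prec(n^{-1/2}),\qquad \langle N_l(x_i),N_l(x_j)\rangle\prec\nu^3\quad(i\ne j).
$$
This proves the first two claims.

Summing absolute values along rows gives $N_l^\top N_k=\mathbf 1_{l=k}s_l^2I+O_\prec(\nu)$ and $\|N_l^\top[\bar X,V,E]\|\prec\nu$. Now (3) and (4) follow from
$$
H_l^0=\bar b_l\bar X+\sum_{j\le l}b_l\cdots b_{j+1}N_j,\qquad \|\bar X-X_{\rm all}\|\le C\nu .\qquad∎
$$

A *program* is a vector obtained from a bounded number of bounded deterministic vectors, its *arguments*, by a bounded number of operations
$$
v=n^{-1/2}O_l^\top f(\sqrt n\,O_lv_1,\dots,\sqrt n\,O_lv_k). \tag{5}
$$
Here $f$ acts entrywise and is a fixed smooth function, jointly odd, with polynomially bounded derivatives.

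Linear combinations, $\Phi_l$ and multiplication by $D_l(x)$ are of this form. The derivative of a program along a smooth path of arguments is again a program. Programs are unchanged when a row of $O_l$ changes sign, so we may draw $O_l$ from either $O(n)$ or $SO(n)$.

We use the following consequence of the logarithmic Sobolev inequality on $SO(n)$ [15, Chapter 5] and the moment bound of [16]. For smooth $g$ on $SO(n)^{L-1}$ with the Frobenius metric, and $q\ge2$,
$$
\|g-\mathbb Eg\|_{L^q}\le C\sqrt{q/n}\,\big\|\,|\nabla g|\,\big\|_{L^q}. \tag{6}
$$

**Lemma 3.** *Programs $v,w$ satisfy $\|O_lv\|_\infty\prec n^{-1/2}$ and $\langle v,w\rangle-\mathbb E\langle v,w\rangle\prec n^{-1/2}$.*

*Proof.* Let $dv$ be the differential with respect to $(O_1,\dots,O_{L-1})$. Suppose $\|v\|,\|dv\|\prec1$. Each coordinate of $O_lv$ has mean zero, as one sees by changing the signs of two rows of $O_l$. Its gradient is $\prec1$, so (6) gives $\|O_lv\|_\infty\prec n^{-1/2}$.

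If this holds for the inputs of (5), then $f$ and its first derivatives are $\prec1$ at all coordinates. The chain rule then gives $\|v\|,\|dv\|\prec1$ for the output. This proves the first claim by induction. The second follows from (6). ∎

**Lemma 4.** *Let $x$ be a unit vector orthogonal to all arguments of the programs $v,w$. Then $\mathbb E\langle w,\mathring A(x)v\rangle\prec n^{-1/2}$ for every centered word.*

*Proof.* By rotation invariance, we may draw $x$ uniformly from the unit vectors orthogonal to the arguments. Independently, draw Haar matrices $O_l'$ and standard Gaussian vectors $\xi_l$. Let hats denote normalization, and define recursively
$$
O_l=O_l'(I-2\omega_l\omega_l^\top),\qquad \omega_l=\frac{\hat h_{l-1}(x)-O_l'^\top\hat\xi_l}{\|\hat h_{l-1}(x)-O_l'^\top\hat\xi_l\|}.
$$
Then $O_l\hat h_{l-1}(x)=\hat\xi_l$ is uniform. Given the past, the law of $O_l$ is also invariant under right multiplication by the stabilizer of $\hat h_{l-1}(x)$. Thus the $O_l$ are independent Haar matrices, independent of $x$. All the normalizing denominators are bounded below outside an event whose probability is smaller than any power of $m$. We may discard this event, since programs are polynomially bounded.

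Form a *primed computation* of $\langle w,\mathring A(x)v\rangle$ by replacing $O_l$ with $O_l'$ in $v,w$, and $D_l(x)$ with
$$
D_l'=O_l'^\top\operatorname{diag}\big(\phi'(\sqrt{q_{l-1}}\,\xi_l)\big)O_l'.
$$
Since $\phi'$ is even, this computation is independent of $x$ and of the signs of the coordinates of the $\xi_l$. The norms $\|h_l(x)\|$ do not depend on those signs either.

By induction, each $\omega_l$ is a linear combination, with bounded coefficients, of
$$
x,\qquad O_j'^\top\hat\xi_j,\qquad O_j'^\top\Phi(\|h_{j-1}(x)\|\hat\xi_j)\qquad(j\le l).
$$
Uniformity of $x$ and Khintchine's inequality for the signs give $\langle\omega_l,v'\rangle\prec n^{-1/2}$ for every vector $v'$ in the primed computation.

We now compare the two computations one operation at a time. Each reflection contributes an error $O_\prec(n^{-1/2})$. By Lemma 3, each $f$ has Lipschitz constant $\prec1$ between the two sets of inputs. By Lemma 2, the diagonal matrices in $D_l(x)$ and $D_l'$ differ by $O_\prec(n^{-1/2})$. The final results therefore differ by $O_\prec(n^{-1/2})$.

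Finally, condition on the $O_l'$. In a word, all factors from the lowest layer $l$ are adjacent. Averaging over $\xi_l$ replaces them by the scalar $\mathbb E\phi'(z_l)^{j_l}$ and leaves another word. Repeating this replaces the word by its mean, so the primed expectation is zero. ∎

Call the columns of $V$ and $E$ *probes*. Let $\Theta$ be an inner product of programs whose arguments are samples and probes. We assign orders to the distinct samples as follows:

- $o_i=2$ if $\Theta=\langle w,\mathring A(x_i)v\rangle$ for programs $v,w$ that do not involve $x_i$.
- $o_i=3$ if $\Theta=\langle w,N_l(x_i)\rangle$ for a program $w$ that does not involve $x_i$.
- $o_i=0$ otherwise.

**Lemma 5.** *We have $\Theta\prec\nu^{\sum_io_i/2}+n^{-1/2}$.*

*Proof.* By Lemma 3 it suffices to bound $\mathbb E\Theta$, which depends only on the Gram matrix of the distinct arguments.

Put $\sigma_*=\sqrt{C\nu}$ with $C$ large, and introduce a variable $\sigma_i\in[-1,1]$ for each sample. Multiply the off-diagonal entries in its row and column by $\sigma_i/\sigma_*$. The resulting Gram matrix stays within $1/2$ of the identity. Realize it by the columns of its square root, and let $g(\sigma)$ be the corresponding expectation. By Lemma 3, every fixed derivative of $g$ is uniformly $\prec1$. We need its value at $\sigma_i=\sigma_*$.

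Changing the sign of $\sigma_i$ amounts to replacing $x_i$ by $-x_i$. If $o_i=2$, then $g$ is even in $\sigma_i$, and Lemma 4 gives $g|_{\sigma_i=0}\prec n^{-1/2}$.

If $o_i=3$, then $g$ is odd in $\sigma_i$. Keep the other arguments fixed and realize this sample as $\sigma_iy+(1-\sigma_i^2\|y\|^2)^{1/2}x$. Here $y$ lies in their span with $\|y\|<1$, and $x$ is a unit vector orthogonal to that span. By Lemma 4,
$$
\partial_ig|_{\sigma_i=0}=\mathbb E\big\langle w,(D_l(x)-b_lI)D_{l-1}(x)\cdots D_1(x)\,y\big\rangle\prec n^{-1/2}.
$$

For $o_i>0$, let $\mathcal T_i$ take the Taylor polynomial of degree $o_i-1$ in $\sigma_i$ at zero. We have shown that $\mathcal T_ig\prec n^{-1/2}$ uniformly. The interpolation inequality $\|f\|_{C^j}\le C_J\|f\|_{C^0}^{1-j/J}\|f\|_{C^J}^{j/J}$, with $J$ arbitrarily large, extends this bound to every fixed derivative of $\mathcal T_ig$. Now write
$$
g=\prod_i(I-\mathcal T_i)g+\sum_i\prod_{j<i}(I-\mathcal T_j)\,\mathcal T_ig .
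$$
The sum is $\prec n^{-1/2}$. The first term is $\prec\prod_i\sigma_*^{o_i}$ by the integral form of Taylor's remainder. ∎

Set $\kappa=m^{\delta/4}$ and $\varepsilon=\kappa/\sqrt m$. Call a matrix *flat* if its columns lie in the range of $U$ and have norm at most $C\nu$. Call a matrix *diffuse* if it is a linear combination, with boundedly many bounded coefficients, of matrices
$$
\mathring A\circ M\qquad\text{and}\qquad A\circ\big((\mathring A\circ M)\,\Omega\big),\qquad M\text{ flat}.
$$

**Lemma 6.** *With probability at least $1-m^{-11}$, the errors in Lemma 2 are at most $\varepsilon$, and the following hold.*

(a) *For unit vectors $u,u'$ in the range of $U$ and $i\ne j$,*
$$
\sqrt n\,\|O_lA(x_i)u\|_\infty\le\kappa,\qquad |\langle u,\mathring A(x_i)u'\rangle|\le\varepsilon,\qquad |\langle\mathring A(x_i)u,\mathring A'(x_j)u'\rangle|\le\varepsilon^2 .
$$

(b) *Every diffuse $T$ has $\|T\|\le\varepsilon$. Every flat or diffuse $T$ has $\sqrt n\,\|O_lT\|_4^2\le\varepsilon$.*

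*Proof.* Since $\hat r\prec1$, it suffices to prove $\prec$ bounds for columns of $U$. Markov's inequality then gives the stated probability.

**A Multilinear Estimate.** Let $k\in\{2,4\}$, and let each of $v_1,\dots,v_k$ be a product of at most two words or centered words, each evaluated at a sample, applied to a column of $U$. Suppose $s\le4$ samples are *isolated*, meaning that each occurs in exactly one factor and that factor is centered. We claim that
$$
n^{k/2-1}\sum_{\alpha=1}^n\prod_{a=1}^k(O_lv_a)_\alpha\prec\nu^s. \tag{7}
$$
Expand each column of $U$ that is not a probe as $s_j^{-1}\sum_iQ_{ib}N_j(x_i)$, and apply Lemma 5 to each term. For $k=4$, use the entrywise product of three factors, which is an operation of the form (5).

Each of the at most four summation indices carries a weight $O(\nu)$. Group the terms according to which indices coincide.

- An index different from all other samples has order three. It contributes $m\nu\cdot\nu^{3/2}\prec1$.
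- A group of $j\ge2$ indices sharing a new value contributes $m\nu^j\prec1$.
- An index equal to one of the original samples has $O(1)$ choices and weight $O(\nu)$. It spoils at most one isolated sample, losing one factor $\nu$.

The additive errors total $O_\prec((m\nu)^4n^{-1/2})=O_\prec(\nu^4)$, because $n\ge m^8$. This proves (7).

**Part (a).** The last two bounds are cases of (7).

For the first, Lemma 2 gives $\|H_l^0\|\prec1$. Differentiating $H_l^0=O_l^\top\Phi(O_lH_{l-1}^0)$ shows inductively that its differential has norm $\prec1$ as a map between Frobenius norms. Each column $u$ of $U$ therefore has $\|u\|,\|du\|\prec1$, and is unchanged by row sign changes. The induction in Lemma 3 applies starting from $u$.

**Part (b).** It suffices to treat $M=uc^\top$, with $u$ a column of $U$ and $\|c\|_\infty\le C\nu$. We use only absolute values, so the bounds are uniform in $c$.

For $T=\mathring A\circ M$, the Gram matrix has diagonal entries $\prec\nu^2$ and other entries $\prec\nu^4$. Thus $\|T\|\prec\nu$. For both this $T$ and $T=M$, the entries of $O_lT$ are $\prec\nu/\sqrt n$, so $n\|O_lT\|_4^4\prec m\nu^4\prec\nu^2$.

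For the second type, the columns are
$$
T_i=\sum_{i'\ne i}c_{i'}\Omega_{i'i}\,A(x_i)\mathring A(x_{i'})u,\qquad |c_{i'}\Omega_{i'i}|\le C\nu^2 .
$$
Among quadruples of indices, the fraction with exactly $s$ unrepeated entries is $O(m^{-(4-s)/2})=O(\nu^{4-s})$. This remains true when one entry is fixed. The average of $\nu^s$ over quadruples is therefore $O(\nu^4)$.

Expanding a fourth power and using (7) gives $n\|O_lT_i\|_4^4\prec\nu^8m^4\nu^4\prec\nu^4$. Summing over $i$ gives $n\|O_lT\|_4^4\prec\nu^2$.

For the operator norm, split $A$ into its mean and a centered word. The mean part is covered by the first type and $\|\Omega\|\le C$. For the centered part, (7) gives
$$
\|T\|^2\le\max_i\sum_j|\langle T_i,T_j\rangle|\prec\nu^4m^3\nu^4\prec\nu^2.\qquad∎
$$

### C Deferred Proofs for the Learning Dynamics

We work on the event of Lemma 6. The rest of the argument is deterministic.

**The Reference Weights.** For $l\le k<L$, define the centered word $A_{l,k}=D_l\cdots D_{k-1}(D_k-b_kI)$. For any $R$, put
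$$
g_l[R]=U\widetilde G_l[R],\qquad S_l[R]=\sum_{k=l}^{L-1}A_{l,k}\circ g_k[R],\qquad S_L=0,
$$
$$
\widehat G_l=g_l+S_{l+1},\qquad \widehat\Delta_l=D_l\circ\widehat G_l=b_lg_l+S_l .
$$
Along the compressed trajectory, set
$$
\Lambda_k=-\int_0^tg_k[\widetilde R]=\tau_k^{-1}U(\Xi_k-\Xi_k(0)),\qquad \Psi_l=\sum_{k=l}^{L-1}A_{l,k}\circ\Lambda_k .
$$
By Lemma 1, $\Lambda_k$ is flat, so $\Psi_l$ is diffuse. The reference weights $\widehat\theta(t)$ are
$$
\widehat W_l=I+U(\widetilde W_l-I)U^\top+\Psi_lH_{l-1}^{0\top}\quad(l<L),\qquad \widehat W_L=\widetilde W_LU^\top. \tag{8}
$$
At $t=0$ they equal the true weights.

**The Reference Features.** Let $M_l=U(\widetilde Z_l-\widetilde Z_l(0))$, which is flat. Starting from $T_0=0$, define
$$
P_l=T_{l-1}+\Psi_l(q_{l-1}I+\bar b_{l-1}^2\Omega),\qquad T_l=(D_l-b_lI)\circ M_l+D_l\circ P_l-\tau_l\Lambda_l,
$$
$$
\widehat Z_l=H_{l-1}^0+M_l+P_l,\qquad \widehat H_l=H_l^0+U(\widetilde H_l-\widetilde H_l(0))+T_l .
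$$
These definitions give the exact identity
$$
\widehat H_l=H_l^0+D_l\circ(\widehat Z_l-H_{l-1}^0). \tag{9}
$$

The matrices $\Psi_l,P_l,T_l$ have Frobenius norm at most $C$. We claim that $T_l$, and hence $P_l$, is diffuse. On unrolling the recursion, the terms containing $\Omega$ or some $M_j$ already have the required form. The remaining terms apply to $\Lambda_k$ the combination of words
$$
\sum_{j\le\min(k,l)}q_{j-1}D_l\cdots D_jA_{j,k}\ -\ \mathbf 1_{k\le l}\,\tau_kD_l\cdots D_{k+1}.
$$
If $k>l$, every summand has mean zero. If $k\le l$, the mean is
$$
b_l\cdots b_{k+1}\Big[(a_k-b_k^2)\sum_{j\le k}q_{j-1}a_j\cdots a_{k-1}-\tau_k\Big],
$$
which vanishes by (1). This proves the claim and explains the choice of $\tau_k$.

In particular, $\|\widehat H_l\|\le C$, and $U^\top\widehat H_l=\widetilde H_l+O(\varepsilon)$ in operator norm. Each column of $\widehat Z_l$ and $\widehat H_l$ is within $C\varepsilon$ of its initial value.

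Let $J(\theta)$ be the Jacobian of the training outputs at weights $\theta$. Define a reference Jacobian through its adjoint,
$$
\widehat J^\top R=\big(\widehat\Delta_1[R]\widehat H_0^\top,\ \dots,\ \widehat\Delta_{L-1}[R]\widehat H_{L-2}^\top,\ R\widehat H_{L-1}^\top\big).
$$
Parameter space carries the Frobenius norm, and $\|R\|_{\rm col}$ denotes the largest column norm.

**Lemma 7.** *Fix $t\le t_*$. For any weights $\theta$ with $e=\|\theta-\widehat\theta(t)\|\le1$, and any $R$:*

(a) $\|F(\theta)-\widetilde F(t)\|_F\le C(e+\varepsilon)$.

(b) $\|(J(\theta)-\widehat J)^\top R\|\le C(e+\kappa\varepsilon)\|R\|_F+C\kappa e\|R\|_{\rm col}$.

(c) $\|\dot{\widehat\theta}+\widehat J^\top\widetilde R\|\le C\varepsilon\|\widetilde R\|_F+C/m$.

(d) $\|\widehat J^\top R\|\ge c\|R\|_F$.

*Proof.* We repeatedly use that a matrix of operator norm $O(\varepsilon)$ times a matrix of Frobenius norm $O(1)$ has Frobenius norm $O(\varepsilon)$.

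(a) By (3) and (8), up to a Frobenius error $C\varepsilon$,
$$
\widehat W_l\widehat H_{l-1}\approx\widehat H_{l-1}+U(\widetilde W_l-I)\widetilde H_{l-1}+\Psi_l(q_{l-1}I+\bar b_{l-1}^2\Omega)=\widehat Z_l .
$$
Likewise $\widehat W_L\widehat H_{L-1}\approx\widetilde F$. Taylor's theorem, (9) and Lemma 6(b) give
$$
\|\Phi_l(\widehat Z_l)-\widehat H_l\|_F\le C\sqrt n\,\|O_l(M_l+P_l)\|_4^2\le C\varepsilon .
$$
Since $\Phi_l$ is Lipschitz, induction on $l$ gives, with $Z_l=W_lH_{l-1}$,
$$
\|Z_l-\widehat Z_l\|_F+\|H_l-\widehat H_l\|_F\le C(e+\varepsilon). \tag{10}
$$
Part (a) follows.

(b) The true backward pass is $G_{L-1}=W_L^\top R$, $\Delta_l=D_l^\theta\circ G_l$ and $G_{l-1}=W_l^\top\Delta_l$, where $D_l^\theta$ is the derivative of $\Phi_l$ at the current preactivation.

Lemma 6(a) gives $\|U^\top S_l[R]\|_F\le C\varepsilon\|R\|_F$. Together with $\|\Psi_l\|\le\varepsilon$, this yields
$$
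\widehat W_l^\top\widehat\Delta_l\approx b_lU\widetilde W_l^\top\widetilde G_l[R]+S_l=\widehat G_{l-1}
$$
up to a Frobenius error $C\varepsilon\|R\|_F$. Also, $\widehat G_{L-1}=\widehat W_L^\top R$ exactly.

Column $i$ of $O_l\widehat G_l$ has entries at most $C\kappa\|R_i\|/\sqrt n$. Hence column $i$ of $(D_l^\theta-D_l)\circ\widehat G_l$ has norm at most
$$
C\kappa\|R_i\|\big(\|(Z_l-\widehat Z_l)_i\|+\varepsilon\big).
$$
By (10), the Frobenius norm of this matrix is at most $C\kappa e\|R\|_{\rm col}+C\kappa\varepsilon\|R\|_F$.

Backward induction now bounds $\|\Delta_l-\widehat\Delta_l\|_F$ by the right side of (b). Multiplying by the features and using (10) proves (b).

(c) For $l<L$, the corresponding block of $\dot{\widehat\theta}+\widehat J^\top\widetilde R$ is
$$
b_lg_l[\widetilde R]\,(\widehat H_{l-1}-U\widetilde H_{l-1})^\top+S_l[\widetilde R]\,(\widehat H_{l-1}-H_{l-1}^0)^\top .
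$$
Lemmas 1(b) and 6(b) give $\|S_l[\widetilde R]\|\le\varepsilon\|\widetilde R\|_F$, which handles the second term. For the first, note that
$$
\widehat H_{l-1}-U\widetilde H_{l-1}=H_{l-1}^0-U\widetilde H_{l-1}(0)+T_{l-1}.
$$
The matrix $g_l[\widetilde R]$ is a bounded matrix times $\widetilde R=\widetilde RQQ^\top$. So (4), Lemma 1(c) and $\|T_{l-1}\|\le\varepsilon$ give the bound. The last layer has only a term of this first kind.

(d) Write $\mathring D=D_{L-1}-b_{L-1}I$. Let $g$ have columns in the range of $U$, and let $H$ be either $H_{L-2}^0$ or $\widehat H_{L-2}$. Then
$$
\|(\mathring D\circ g)H^\top\|_F^2=\sum_{i,j}\langle\mathring D(x_i)g_i,\mathring D(x_j)g_j\rangle\langle H_i,H_j\rangle\ge c\|g\|_F^2. \tag{11}
$$
Indeed, $\mathring D^2-(a_{L-1}-b_{L-1}^2)I$ is centered, so Lemma 6(a) bounds each diagonal term below by $2c\|g_i\|^2$. The other terms total at most $Cm\varepsilon^3\|g\|_F^2$ in absolute value, and $m\varepsilon^3\to0$.

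Take $g=U\widetilde W_L^\top R$. The proof of Lemma 1(a) gives $\|g\|_F\ge c\|R\|_F$. Project the columns of block $L-1$ of $\widehat J^\top R$ onto the orthogonal complement of the range of $U$. This removes $b_{L-1}g\widehat H_{L-2}^\top$. By Lemma 6(a), it changes $(\mathring D\circ g)\widehat H_{L-2}^\top$ by at most $C\varepsilon\|g\|_F$. Now apply (11). ∎

**Proof of Theorems 1 and 2.** Let $\theta(t)$ be the true trajectory. Put $e=\|\theta-\widehat\theta\|$ and $\rho=R-\widetilde R$.

*Up to time $t_*$.* We have $e(0)=0$ and
$$
\dot\theta-\dot{\widehat\theta}=-J^\top\rho-(J-\widehat J)^\top\widetilde R-(\dot{\widehat\theta}+\widehat J^\top\widetilde R).
$$
Suppose $e\le\kappa^2\varepsilon$. By Lemma 7(b), the Jacobian varies by at most $C\kappa^3\varepsilon$ along the segment from $\widehat\theta$ to $\theta$. Using Lemma 7(a) at $\widehat\theta$, we obtain
$$
J(\theta)(\theta-\widehat\theta)=\rho+O(\varepsilon+\kappa^5\varepsilon^2)=\rho+O(\varepsilon).
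$$
Therefore
$$
-\langle\theta-\widehat\theta,J^\top\rho\rangle\le-\|\rho\|_F^2+C\varepsilon\|\rho\|_F\le C\varepsilon^2 .
$$
Since $\kappa\|\widetilde R\|_{\rm col}\le C\kappa\nu\|\widetilde R\|_F\le\|\widetilde R\|_F$, Lemma 7(b,c) gives
$$
\frac d{dt}e^2\le C\|\widetilde R\|_F\,(e^2+\kappa^2\varepsilon^2)+C\varepsilon^2 .
$$
The integral of $\|\widetilde R\|_F$ is bounded, so Grönwall's inequality yields $e^2\le C(\kappa^2+t_*)\varepsilon^2$. This is strictly less than $\kappa^4\varepsilon^2$ for large $m$. By continuity, $e\le\kappa^2\varepsilon$ on all of $[0,t_*]$.

*After time $t_*$.* Lemma 7(a) gives $\|R(t_*)\|_F\le C\kappa^2\varepsilon$. On the ball of radius $\kappa^{-2}$ around $\widehat\theta(t_*)$, Lemma 7(b,d) gives $\|J^\top R\|\ge c\|R\|_F$.

As in Lemma 1(a), while the trajectory stays in this ball its loss decays exponentially and its remaining length is at most $C\kappa^2\varepsilon$. This length is much smaller than $\kappa^{-2}$, so the trajectory never leaves. Hence the loss tends to zero, and $\|\theta(t)-\widehat\theta(t_*)\|\le C\kappa^2\varepsilon$ for all $t\ge t_*$. The compressed model moves by at most $C/m$ after $t_*$.

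*Conclusion.* Lemma 7(a), equation (8) and $\|\Psi_lH_{l-1}^{0\top}\|\le C\varepsilon$ bound the prediction and weight errors in Theorem 2 by
$$
C\kappa^2\varepsilon=Cm^{-1/2+3\delta/4}
$$
at all times. The bound on $U^\top U-I$ is in Lemma 2. The matrix $U_l(\widetilde W_l-\widetilde W_l(0))U_{l-1}^\top$ is unchanged by the projections in Theorem 1, so the error there is at most twice the weight error. ∎

**Proof of Proposition 1.** At time zero $\widetilde R=-Y$. By (2), each $\dot{\widetilde W}_l(0)$ has a block equal to $\bar b_{L-1}YX^\top E$, multiplied by $\beta$ if $l<L$. The rows of $YX^\top$ lie in the range of $E$, so this block has norm at least $c$. Also, $\dot\Xi_{L-1}(0)=\tau_{L-1}\beta\iota_{\rm out}Y$.

Second time derivatives of the compressed parameters are bounded. At a small constant time $t_0$, every $\widetilde W_l$ and $\Xi_{L-1}$ has therefore moved by at least $c$. Theorem 2 gives the first claim.

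By (11), the matrix $T=\Psi_{L-1}(t_0)H_{L-2}^{0\top}$ has $\|T\|_F\ge c$. It also has rank at most $m$ and $\|T\|\le C\varepsilon$. By (8), $\Delta W_{L-1}(t_0)$ is $T$, plus a matrix of rank at most $\hat r$, plus a Frobenius error $o(1)$.

Let $\Pi$ project onto the range of $T$. For every $M$ of rank at most $\sqrt m$, the Eckart–Young theorem gives
$$
\|\Pi(\Delta W_{L-1}(t_0)-M)\|_F\ge\big(c^2-C(\sqrt m+\hat r)\varepsilon^2\big)^{1/2}-o(1)\ge c/2 .
$$
This proves the Frobenius claim. Since $\Pi$ has rank at most $m$, it also gives $\|\Delta W_{L-1}(t_0)-M\|\ge c/(2\sqrt m)$, which proves the singular value claim. ∎

### D Auxiliary Results

**Lemma 8.** *Let the inputs be $\Sigma^{1/2}g_i/\sqrt d$, with independent standard Gaussian $g_i\in\mathbb R^d$, where $\operatorname{tr}\Sigma=d$, $\|\Sigma\|=O(1)$ and $m=O(d)$. Let column $i$ of $Y$ be $m^{-1/2}f(P^\top g_i,\eta_i)$. Here $P$ has a fixed number of orthonormal columns, $f$ is fixed and bounded, and the noises $\eta_i$ are independent with a fixed law.*

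*For $p\le\log^2m$ and sufficiently large $B$, Assumption 2 holds with probability tending to one. If $\Sigma=I$ and $m\ge d$, it also holds after replacing $X$ by $\sqrt{m/d}\,(XX^\top)^{-1/2}X$.*

*Proof.* Conditions 1 and 2 follow from the standard bounds on Gaussian operator norms and quadratic forms. In the whitened case, use in addition that $X^\top X$ is $m/d$ times a uniformly random projection of rank $d$.

For condition 3, let $G=[g_1,\dots,g_m]$, and let $\mathcal A$ be the span of the rows of $\sqrt m\,Y$ and $P^\top G$. The columns of these stacked matrices are i.i.d. sub-Gaussian with a fixed law. After removing almost sure linear relations, their empirical second moment is bounded below with high probability. Every coordinate vector therefore has squared projection $O(\log m/m)$ onto $\mathcal A$.

Given these rows, the law of $G$ is invariant under right multiplication by orthogonal maps that fix $\mathcal A$ pointwise. The projection of $\mathcal K_p$ onto $\mathcal A^\perp$ is therefore uniformly distributed given its dimension, which is at most $K(p+1)$. Hence the rows of $Q$ have squared norm $O((p+\log m)/m)$ with high probability.

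The same bound holds for the training columns of $E^\top X_{\rm all}$, because $E^\top X$ has rows in $\mathcal K_p$. It holds for the held-out columns because those inputs are independent of $E$. ∎
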